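# A short convergence proof for the spectral projected gradient method with variable sample size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorems of Krejić and Krklec Jerinkić for the Spectral Projected Gradient method with adaptive sample size. The objective is a mathematical expectation, the feasible set is compact and convex, the integrand is smooth and dominated together with its gradient, and the sample is i.i.d. and cumulative. Almost surely, an infinite run of the method has a stationary accumulation point, and each of its strictly strong accumulation points is stationary. If the sampling errors along the run are summable, all accumulation points are stationary. The three statements follow from one lemma: an accumulation point with the least objective value is stationary. The first two need neither a growth condition on the sample size nor the error bound assumed in the original analysis.

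**Key words:** spectral projected gradient, sample average approximation, variable sample size, Armijo rule, almost sure convergence

## 1 Introduction

This paper concerns the problem

$$\min f(x)=E[F(x,\xi)]\quad\text{subject to } x\in\Omega, \tag{1}$$

with $\Omega\subset\mathbb R^n$ compact and convex, $\xi$ a random vector, and $F$ smooth in $x$. In computations $f$ is replaced by the sample average

$$f_N(x)=\frac1N\sum_{i=1}^N F(x,\xi^i),$$

and the size $N=N_k$ may change with the iteration $k$.

Armijo methods with $N_k\to\infty$ were studied by Wardi [11], who obtained convergence outside a set of iterations of upper density zero. Yan and Mukai [12] chose the precision adaptively and worked with strictly strong accumulation points, which are limits of subsequences with bounded gaps. Shapiro and Wardi [10] developed a general framework based on uniform laws of large numbers. Rules that also let the sample size fall appear in Bastin et al. [1] and Krejić and Krklec [4].

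Krejić and Krklec Jerinkić [5] combined such a rule with the Spectral Projected Gradient (SPG) method of Birgin et al. [2] and a nonmonotone line search in the style of Li and Fukushima [7]. Their main results are Theorems 4.2 and 4.3 of [5]. Under the assumptions recalled in Section 2 and a bound on the sampling error, an infinite run almost surely has a stationary accumulation point, and all its strictly strong accumulation points are stationary. Their Theorem 4.4 covers all accumulation points when the error bounds are summable.

The proof in [5] looks for a subsequence of search directions that tends to zero, and splits into two cases. If the step lengths stay away from zero, the decreases are summed. If they do not, the Mean Value Theorem is applied to the last rejected trial step. A separate lemma turns vanishing directions into stationarity, and the scheme is adapted to each of the three theorems. We know of no other proof for this algorithm. A later analysis of a nonsmooth convex method by Krejić et al. [6, Theorems 3.1 and 3.2] also uses separate summation arguments, with a lower bound on the step lengths as a hypothesis.

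Our aim is to replace this scheme by a single statement: *an accumulation point at which $f$ equals $\liminf_k f(x_k)$ is stationary.* To prove it, we run the Armijo search once, for the true function $f$ at the accumulation point, and observe that the step found there is also acceptable at all late iterates of a subsequence converging to that point. No case distinction on step lengths, Mean Value Theorem or Lipschitz constant is needed. Each of the three theorems then takes a few lines.

The ingredients have predecessors. Deriving stationarity from a locally uniform decrease near nonstationary points is the principle of Polak's algorithm models [8]. Accumulation points of least function value are singled out in the theory of generalized gradient methods with vanishing steps; see Ermoliev and Norkin [3]. Our proof that $N_k\to\infty$ is a condensed form of the argument in [5], given in full so that no result of [5] is assumed. The contribution here is the reduction of the three theorems to one lemma, and the direct proof of that lemma.

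Section 2 lists the assumptions and two textbook tools, Section 3 describes the method, Section 4 contains the proofs, and Section 5 concludes. We write a.s. for almost surely.

## 2 Preliminaries

**Assumption A1.** $\Omega$ is a nonempty compact convex subset of $\mathbb R^n$.

**Assumption A2.** For each $\xi$, the function $F(\cdot,\xi)$ is continuously differentiable on an open set containing $\Omega$. On $\Omega$, both $|F(x,\xi)|$ and $\|\nabla F(x,\xi)\|$ are bounded by an integrable function of $\xi$, and $\nabla f(x)=E[\nabla F(x,\xi)]$.

**Assumption A3.** The vectors $\xi^1,\xi^2,\dots$ are independent copies of $\xi$.

The sample size rule involves two functions, $\nu$ and $\gamma$.

**Assumption A4.** For each $N$ there is $\nu_N>0$ with $\nu(x,N)\ge\nu_N$ for all $x\in\Omega$.

**Assumption A5.** For each $N$, $\gamma(N)>0$.

These are implied by A1–A5 of [5], which also require $F(\cdot,\xi)\in C^2$ and that $\gamma(N)$ increase to $1$.

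The first tool is the uniform law of large numbers [9, Theorem 7.48]. Let $G(\cdot,\xi)$ be continuous on a compact set, with $|G|$ bounded there by an integrable function of $\xi$. Then $E[G(\cdot,\xi)]$ is continuous on that set, and the i.i.d. sample averages of $G$ a.s. converge to it uniformly. We apply this to $F$ and its partial derivatives. Under A1–A3, $f$ and $\nabla f$ are therefore continuous on $\Omega$, and a.s.

$$f_N\to f\quad\text{and}\quad\nabla f_N\to\nabla f\quad\text{uniformly on }\Omega. \tag{2}$$

The second tool is the Euclidean projection $P$ onto $\Omega$. It is nonexpansive, and $P(y)$ is the unique $u\in\Omega$ with $(y-u)^T(z-u)\le0$ for all $z\in\Omega$. For $x\in\Omega$, $g\in\mathbb R^n$ and $\alpha>0$, the choice $y=x-\alpha g$, $z=x$ gives

$$g^Tp\le-\|p\|^2/\alpha,\qquad\text{where } p=P(x-\alpha g)-x. \tag{3}$$

A point $x\in\Omega$ is *stationary* for (1) if $\nabla f(x)^T(z-x)\ge0$ for all $z\in\Omega$. By the same characterization of $P$, for any $\alpha>0$ this is equivalent to $P(x-\alpha\nabla f(x))=x$.

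## 3 Algorithms

We restate the method of [5]. It maintains a sample size $N_k$ and an integer lower bound $N_k^{\min}$. Throughout, $g_k=\nabla f_{N_k}(x_k)$ for the current value of $N_k$.

**Algorithm 1**

The data are $x_0\in\Omega$, $N_0=N_0^{\min}\in\mathbb N$, $0<\alpha_{\min}<\alpha_{\max}$, $\alpha_0\in[\alpha_{\min},\alpha_{\max}]$, $\beta,\eta\in(0,1)$, and a positive summable sequence $\{\varepsilon_k\}$. Iteration $k=0,1,\dots$ has the following steps.

*Step 1.* If $P(x_k-g_k)=x_k$, raise $N_k$ one unit at a time until this equality fails, and then reset $N_k^{\min}$ to the new $N_k$. Otherwise change nothing.

*Step 2.* Put $p_k=P(x_k-\alpha_kg_k)-x_k$.

*Step 3.* Let $\lambda_k$ be the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ with

$$f_{N_k}(x_k+\lambda p_k)\le f_{N_k}(x_k)+\eta\lambda g_k^Tp_k+\varepsilon_k. \tag{4}$$

Put $s_k=\lambda_kp_k$, $x_{k+1}=x_k+s_k$ and $dm_k=-\lambda_kg_k^Tp_k$.

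*Step 4.* Obtain $N_{k+1}$ and $N_{k+1}^{\min}$ from Algorithm 2.

*Step 5.* With $I=\min\{N_k,N_{k+1}\}$ and $y_k=\nabla f_I(x_{k+1})-\nabla f_I(x_k)$, let $\alpha_{k+1}$ be the point of $[\alpha_{\min},\alpha_{\max}]$ nearest to $s_k^Ts_k/s_k^Ty_k$.

**Algorithm 2**

*Step 1.* Start from $N=\max\{N_k,N_k^{\min}\}$.

- If $dm_k>\nu(x_k,N_k)$, lower $N$ by one as long as $dm_k>\nu(x_k,N)$ and $N>N_k^{\min}$.
- If $dm_k<\nu(x_k,N_k)$, raise $N$ by one as long as $dm_k<\nu(x_k,N)$.

Call the result $N_k^+$.

*Step 2.* Put $N_{k+1}=N_k^+$, except that $N_{k+1}=N_k$ when $N_k^+<N_k$ and

$$\left|\frac{f_{N_k^+}(x_k)-f_{N_k^+}(x_{k+1})}{f_{N_k}(x_k)-f_{N_k}(x_{k+1})}-1\right|\ge\frac{N_k-N_k^+}{N_k}.$$

*Step 3.* If $N_{k+1}\ne N_k$ and the size $N_{k+1}$ has been used before, let $h(k)$ be the start of the latest stretch of consecutive iterations that used it, and test whether

$$\frac{f_{N_{k+1}}(x_{h(k)})-f_{N_{k+1}}(x_{k+1})}{k+1-h(k)}\le\gamma(N_{k+1})\,\nu(x_{k+1},N_{k+1}). \tag{5}$$

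If the test is made and passed, choose $N_{k+1}^{\min}>N_k^{\min}$. In all other cases keep $N_{k+1}^{\min}=N_k^{\min}$.

Zero denominators may be handled in any way that keeps $\alpha_{k+1}\in[\alpha_{\min},\alpha_{\max}]$ and selects one of the two options in Step 2 of Algorithm 2. By convexity, all iterates and trial points lie in $\Omega$. The line search ends because $\varepsilon_k>0$, and $g_k^Tp_k\le0$ by (3). If Step 1 of Algorithm 1 never ends and (2) holds, then letting $N\to\infty$ in $P(x_k-\nabla f_N(x_k))=x_k$ shows that $x_k$ is stationary. As in [5], the theorems concern *infinite runs*, that is, runs that produce an infinite sequence $\{x_k\}$.

From now on $N_k$ and $N_k^{\min}$ denote the values after Step 1 of Algorithm 1. We need three properties of the sample size rule.

- **(R1)** $N_k^{\min}\le N_{k+1}$ and $N_k^{\min}\le N_{k+1}^{\min}$.
- **(R2)** If $N_{k+1}=N_k$, then $dm_k\ge\nu(x_k,N_k)$.
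- **(R3)** If $N_{k+1}^{\min}=N_k^{\min}$, and $N_{k+1}\ne N_k$ is a size used before, then (5) fails.

Indeed, the size and the bound returned by Algorithm 2 are both at least $N_k^{\min}$, and the size exceeds $N_k$ when $dm_k<\nu(x_k,N_k)$. Step 1 of the next iteration either changes nothing or replaces both by a number larger than the returned size, hence larger than $N_k^{\min}$. This gives (R1) and (R2). It also shows that $N_{k+1}^{\min}=N_k^{\min}$ only if that step changed nothing, so (R3) follows from Step 3 of Algorithm 2.

## 4 Convergence theory

Theorems 4.1–4.4 carry the numbers of the corresponding theorems in [5]. We begin with the sample size.

**Theorem 4.1.** *Under A1–A5, $N_k\to\infty$ on every infinite run.*

*Proof.* Suppose some size $N$ is used infinitely often. By (R1), the nondecreasing integers $N_k^{\min}$ never exceed $N$, so they are eventually constant.

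If $N_k=N$ for all large $k$, then (4), (R2) and A4 give, for all large $k$,

$$f_N(x_{k+1})\le f_N(x_k)-\eta\nu_N+\varepsilon_k,\qquad\text{with }\varepsilon_k\to0.$$

Otherwise $N$ is used in infinitely many separate stretches, starting at $h_1<h_2<\cdots$. For $k=h_{i+1}-1$ we have $h(k)=h_i$, so (R3) and A4 give, for all large $i$,

$$f_N(x_{h_{i+1}})<f_N(x_{h_i})-\gamma(N)\nu_N.$$

Either way the continuous function $f_N$ is unbounded below on the compact set $\Omega$, which is impossible. Thus each size is used only finitely often. □

Now fix a sample path on which (2) holds and the run is infinite. The arguments below are deterministic. Put

$$\ell=\liminf_{k\to\infty}f(x_k),\qquad \delta_k=\max_{x\in\Omega}|f_{N_k}(x)-f(x)|.$$

By (2) and Theorem 4.1, $\delta_k\to0$. Since $f$ and $\nabla f$ are continuous, we also have, for points $z_k\in\Omega$ and along any subsequence,

$$z_k\to z\quad\Longrightarrow\quad f_{N_k}(z_k)\to f(z)\ \text{ and }\ \nabla f_{N_k}(z_k)\to\nabla f(z). \tag{6}$$

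**Lemma 4.1.** *Under A1–A5, on an infinite run satisfying (2), every accumulation point $x^*$ of $\{x_k\}$ with $f(x^*)\le\ell$ is stationary.*

*Proof.* Suppose $x^*$ is not stationary. Take a subsequence $K$ along which $x_k\to x^*$ and $\alpha_k\to\alpha\in[\alpha_{\min},\alpha_{\max}]$. By (6), along $K$,

$$g_k\to g:=\nabla f(x^*),\qquad p_k\to p:=P(x^*-\alpha g)-x^*.$$

Here $p\ne0$, so $g^Tp<0$ by (3). Since $\eta<1$, the definition of the derivative gives a fixed $t\in\{1,\beta,\beta^2,\dots\}$ with

$$f(x^*+tp)<f(x^*)+\eta t\,g^Tp.$$

By (6), the two sides of this strict inequality are the limits along $K$ of the two sides of (4) with $\lambda=t$. Hence, for all large $k\in K$, the step $t$ satisfies (4), and so $\lambda_k\ge t$. As $g_k^Tp_k\le0$, inequality (4) for $\lambda_k$ now yields

$$f(x_{k+1})\le f_{N_k}(x_k)+\eta t\,g_k^Tp_k+\varepsilon_k+\delta_k.$$

Along $K$ the right side tends to $f(x^*)+\eta t\,g^Tp<\ell$. This contradicts the definition of $\ell$. □

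It remains only to recognize accumulation points with $f(x^*)\le\ell$.

**Theorem 4.2.** *Under A1–A5, a.s. an infinite run has an accumulation point that is stationary for (1).*

*Proof.* Choose a subsequence along which $f(x_k)\to\ell$. By compactness a further subsequence converges to some $x^*$. Then $f(x^*)=\ell$, and Lemma 4.1 applies. □

For the other two theorems, note that (4) and $g_k^Tp_k\le0$ give $f(x_{k+1})\le f(x_k)+\varepsilon_k+2\delta_k$. Therefore

$$f(x_m)\le f(x_k)+\sum_{j=k}^{m-1}(\varepsilon_j+2\delta_j)\qquad\text{for all } m\ge k. \tag{7}$$

**Definition 4.1** ([12]). An accumulation point $x^*$ is *strictly strong* if $x_k\to x^*$ along an infinite set $K\subseteq\mathbb N$ whose consecutive elements differ by at most some constant $b\in\mathbb N$.

**Theorem 4.3.** *Under A1–A5, a.s. all strictly strong accumulation points of an infinite run are stationary for (1).*

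*Proof.* Let $x^*$, $K$ and $b$ be as in the definition. For each large $k$, use (7) with some $m\in K$ such that $k\le m\le k+b$. As $k\to\infty$, the left side tends to $f(x^*)$, and the sum tends to zero because it has at most $b$ terms. Taking the lower limit gives $f(x^*)\le\ell$, and Lemma 4.1 applies. □

The error bound that [5] assumes in all three theorems is needed only to state the last one.

**Assumption A6.** There is a function $e(x,N)\ge0$ with $\tilde e_N:=\sup_{x\in\Omega}e(x,N)\to0$ such that, a.s., $|f_N(x)-f(x)|\le e(x,N)$ for all $x\in\Omega$ and all $N$ beyond a threshold that may depend on the sample path.

**Theorem 4.4.** *Under A1–A6, a.s. all accumulation points of an infinite run with $\sum_k\tilde e_{N_k}<\infty$ are stationary for (1).*

*Proof.* By A6 and Theorem 4.1, a.s. $\delta_k\le\tilde e_{N_k}$ for large $k$, so $\sum_j(\varepsilon_j+2\delta_j)<\infty$. Let $x^*$ be an accumulation point. In (7), let $m\to\infty$ along a subsequence with $x_m\to x^*$, and then take the lower limit in $k$. This gives $f(x^*)\le\ell$, and Lemma 4.1 applies. □

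**Remark 1.** In the setting of Theorem 4.3, a strictly strong accumulation point $x^*$ is in fact the limit of the whole sequence. Since $x^*$ is stationary, $P(x^*-\alpha_k\nabla f(x^*))=x^*$, and nonexpansiveness gives

$$\|x_{k+1}-x_k\|\le\|p_k\|\le2\|x_k-x^*\|+\alpha_{\max}\|g_k-\nabla f(x^*)\|.$$

By (6), convergence to $x^*$ along $K$ therefore implies convergence along $K+1$, and then along $K+2,\dots,K+b$. Together with $K$, these sets contain all large integers.

## 5 Conclusions

The convergence theorems of [5] rest on two facts: the sample size tends to infinity, and an accumulation point with the least objective value is stationary. Compactness supplies one such point. Inequality (7) shows that an accumulation point is of this kind if it is strictly strong, or if the sampling errors are summable. Probability enters Theorems 4.2 and 4.3 only through the uniform law of large numbers, and the spectral coefficients enter only through their bounds. We do not decide whether every accumulation point is stationary when the errors are not summable.
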